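# Efficient estimation of the mean of a bounded response when a monotone single-index propensity score has an integrable inverse

Claude

*Autonomous unpublished manuscript*

Augmented inverse weighting is a standard way to estimate a mean from incomplete data. Qin, Yu, Li, Liu and Chen proved that it is efficient under a monotone single-index model for the propensity score. They assumed that the true and fitted scores are bounded away from zero and that the regression function lies in a class of small entropy. We keep their propensity model and their bounded response, and construct an augmented estimator that is efficient whenever the inverse propensity score has a finite mean. The regression function, the monotone link and the covariate distribution are otherwise arbitrary, and no trimming level has to be chosen. The integrability condition is necessary: without it, no estimator is root-$n$ consistent for all regression functions. At every degree of overlap, the same estimator attains the minimax rate of an oracle that knows the propensity score, with no logarithmic loss. We also extend the theorem for the original estimator. If the inverse score has a finite moment of order $\kappa\ge8$, that estimator is efficient for correctly specified regression classes with entropy exponent below $2-2/\kappa$. Above this exponent it can fail to be root-$n$ consistent.

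**Keywords:** Causal inference; Inverse weighting; Missing data; Semiparametric efficiency; Single-index model; Weak overlap.

## 1. Introduction

In many medical and economic studies, covariates $X\in\mathbb R^d$ are recorded for every subject, but a response $Y$ is seen only when an indicator $\Delta$ equals one. The indicator may record receipt of a treatment or completion of follow-up. The data are independent copies $(\Delta_iY_i,\Delta_i,X_i)$, $i=1,\ldots,n$, with $Y$ and $\Delta$ independent given $X$. The target is $\mu_0=E(Y)$.

Let $\pi_0(x)=P(\Delta=1\mid X=x)$ be the propensity score and $\psi_0(x)=E(Y\mid X=x)$ the regression function. The augmented inverse weighting estimator (AIWE; [1]) is

$$\widehat\mu(\pi,\psi)=\frac1n\sum_{i=1}^n\left[\psi(X_i)+\frac{\Delta_i\{Y_i-\psi(X_i)\}}{\pi(X_i)}\right],\tag{1}$$

with estimates substituted for $\pi$ and $\psi$. The fraction is zero when $\Delta_i=0$. An estimator $\widehat\mu$ is *efficient* ([1], [2]) if

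$$\sqrt n(\widehat\mu-\mu_0)=\sqrt n\,\mathbb P_n\phi_0+o_p(1),\qquad \phi_0=\psi_0(X)-\mu_0+\frac{\Delta\{Y-\psi_0(X)\}}{\pi_0(X)},\tag{2}$$

where $\mathbb P_n$ is the empirical measure and $E\phi_0^2<\infty$.

Qin et al. [3] studied the AIWE under the model

$$\pi_0(x)=\theta_0(h^T(x)\beta_0).\tag{3}$$

Here $h$ is a given map into $\mathbb R^p$, while $\beta_0$ and the nondecreasing link $\theta_0$ are unknown. Their Theorem 3 proves (2) for a bounded response under three main restrictions:

- The true and fitted scores are bounded away from zero.
- The function $\psi_0$ belongs to a known class with bracketing entropy of order $\epsilon^{-\alpha}$, $\alpha<2$.
- The distribution of the index satisfies a Lipschitz condition.

The first restriction, strict positivity, excludes the very small scores that motivated their method. It fails, for example, in logistic regression with normal covariates.

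Later work has followed two lines. The first develops isotonic weights. Liu and Qin [4] obtain efficiency under strict positivity and a smooth link when $\psi_0$ depends on the same index as $\pi_0$; see also [5]. Van der Laan et al. [6] allow general learners, but assume bounded true and fitted weights and a regression error of order $o_p(n^{-1/6})$. Van der Laan, Luedtke and Carone [7] allow one nuisance estimator to converge arbitrarily slowly, under a partial orthogonality condition.

The second line allows weak overlap and restricts the regression. The closest result is that of Hirshberg and Wager [8]. They need no propensity model and prove efficiency under

$$E\{1/\pi_0(X)\}<\infty,\tag{4}$$

provided that the regression error lies in a given class with a finite uniform entropy integral. Dorn [9] justifies inference from a thresholded AIWE under a polynomial tail bound on $\pi_0$ and rate conditions on the nuisance estimators. Mou et al. [10] obtain optimal rates without overlap when $\psi_0$ lies in a reproducing kernel Hilbert space. Khan and Tamer [11] showed that weak overlap can make the information bound infinite.

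When $\pi_0$ is known, root-$n$ estimation requires no model for $\psi_0$ ([12]). We show that, for a bounded response, knowing only the form (3) is as good as knowing $\pi_0$, in the following sense.

- Under (4), a new AIWE satisfies (2) for every $\psi_0$, every monotone link and every covariate distribution (Theorem 2(a)). If (4) fails, no estimator is root-$n$ consistent for every $\psi_0$, even when $\pi_0$ is known (Theorem 3(b)).
- Whether or not (4) holds, the new estimator attains the minimax rate for known $\pi_0$, up to a constant depending only on $p$ (Theorems 2(b) and 3(a)).

To our knowledge, efficiency under (3) has not previously been obtained with both the minimal overlap condition (4) and an unrestricted regression. We also ask how much weak overlap the unchanged estimator of [3] tolerates. When $E\pi_0^{-\kappa}(X)<\infty$ with $\kappa\geq8$, the critical entropy exponent is $2-2/\kappa$ (Theorem 4).

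Section 2 constructs the estimators of $\pi_0$ and $\psi_0$, and Section 3 states the results for the AIWE. Section 4 gives examples and Section 5 discusses limitations. The conditions and all proofs are in the Appendix.

## 2. Estimation Methods for $\pi(\cdot)$ and $\psi(\cdot)$

We scale the response so that $0\le Y\le1$; Remark 2 treats unknown bounds. Let $\mathbb P$ denote integration over a new observation, and put

$$w_0=1/\pi_0,\qquad \mathbb Qf=\mathbb P(\pi_0f)=E\{\Delta f(X)\},\qquad V(t)=\mathbb P(w_0\wedge t).$$

Since $V(t)/t^2$ is continuous and strictly decreasing, there is a unique $s_n\in[\sqrt n,n]$ with $s_n^2=nV(s_n)$. We measure overlap by

$$\rho_n=s_n/n.$$

Then $\rho_n\to0$, and $n\rho_n^2=V(s_n)$ increases to $E\{1/\pi_0(X)\}$. Thus $\rho_n$ has order $n^{-1/2}$ exactly when (4) holds.

Divide the sample into five folds of size $m=\lfloor n/5\rfloor$, discarding at most four observations. Folds 1 and 2 give the weights. Folds 3 and 4 adjust the regression. The AIWE is evaluated on fold 5.

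### 2.1. Estimation Method for $\pi$

Under (3), each level set $C_s=\{x:w_0(x)>s\}$ is a half-space in $h(x)$, possibly empty or the whole space. It maximizes $E\{(1-s\Delta)1_C(X)\}$ over all sets $C$, and $w_0=1+\int_1^\infty1_{C_s}\,ds$. We therefore estimate one level at a time. Let $\mathcal C$ be the countable class of sets $\{x:h^T(x)\beta<c\}$ with rational $(\beta,c)$.

**Stage 1.** For $s\ge1$ and $j=1,2$, let

$$Z_s^{(j)}(C)=\sum_{i\in\text{fold }j}(1-s\Delta_i)1_C(X_i).$$

If $\max_{C\in\mathcal C}Z_s^{(j)}(C)>s$, let $\widehat C_s^{(j)}$ be the first maximizer in a fixed enumeration of $\mathcal C$. Otherwise let $\widehat C_s^{(j)}=\emptyset$.

**Stage 2.** Set

$$B_s=\widehat C_s^{(1)}\cap\widehat C_s^{(2)},\qquad \widehat w(x)=1+\int_1^\infty1_{B_s}(x)\,ds,\qquad\widehat\pi=1/\widehat w.$$

Stage 1 is a weighted form of Manski's maximum score method [13]. Recovering a function from estimated level sets goes back to Polonik [14]. Intersecting independent fits removes a logarithmic factor, as in the analysis of majority votes by Aden-Ali et al. [15].

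The threshold in Stage 1 charges each nonempty set for one additional respondent, which stabilizes the weights. Note that $1\le\widehat w\le m$, and that $\widehat\pi$ need not itself have the form (3). We measure its error by

$$H^2=\mathbb Q\big(\sqrt{\widehat w}-\sqrt{w_0}\big)^2=\mathbb P\big(\sqrt{\pi_0/\widehat\pi}-1\big)^2.$$

**Theorem 1** *Under Condition 1 in the Appendix, $H^2=O_p(\rho_n)$. If (4) also holds, then*

$$\sup_x\widehat w(x)=o_p(n^{1/2}),\qquad H^2=o_p(n^{-1/2}),\qquad\mathbb Q(\widehat w-w_0)^2=o_p(1).$$

### 2.2. Estimation Method for $\psi$

The conditional bias of the AIWE is $\mathbb Q\{(\widehat w-w_0)(\psi_0-\widehat\psi)\}$. For an arbitrary $\psi_0$, no rate of convergence is available for $\widehat\psi$. We instead make its error nearly orthogonal to differences of level sets.

This is a multiaccuracy requirement ([16]), whose use against an unknown propensity score is due to Kim et al. [17]. We enforce it sequentially, in the manner of defensive forecasting [18], with the product weights of [19].

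Let $\widetilde\psi$ be a pilot regression estimator with values in $[0,1]$, computed from fold 1. Form the strata $S_u=\{x:u\le\widehat w(x)<2u\}$ for $u=1,2,4,\ldots$ with $u\le m$. Let $\mathcal D$ consist of $\mathcal C$ and the sets $\{\widehat w>s\}$ with $s$ rational. Each stratum is treated separately.

**Step 1.** Consider the $K_u$ observations in fold 3 with $\Delta_i=1$ and $X_i\in S_u$. For each subset of these points cut out by $\mathcal D$, keep the first member of $\mathcal D$ that cuts it out, in a fixed enumeration. Call the retained family $\mathcal N_u$, and put

$$\mathcal G_u=\{1_{S_u}(1_A-1_{A'}):A,A'\in\mathcal N_u\},\qquad\lambda_u=\tfrac12(1+K_u)^{-1/3}.$$

**Step 2.** Number fold 4 as $i=1,\ldots,m$, and start from $W_1(g)=1$ for $g\in\mathcal G_u$. With $\Pi$ denoting projection onto $[0,1]$, define recursively

$$a_i=\frac1{|\mathcal G_u|}\sum_{g\in\mathcal G_u}W_i(g)\,g,\qquad f_i=\Pi(\widetilde\psi+a_i),$$

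$$W_{i+1}(g)=W_i(g)\big[1+\lambda_u\Delta_i\,g(X_i)\{Y_i-f_i(X_i)\}\big].$$

**Step 3.** On $S_u$, set $\widehat\psi=m^{-1}\sum_{i=1}^mf_i$.

## 3. Asymptotic Behavior of the Augmented Inverse Weighting Estimator

Compute the average (1) over fold 5 with $(\widehat\pi,\widehat\psi)$. Rotate the roles of the folds cyclically, as in cross-fitting [20], and let $\widehat\mu$ be the mean of the five estimates. Let $\widehat\sigma^2$ be the sample variance of the $5m$ summands.

**Theorem 2** *Assume Conditions 1 and 2 in the Appendix.*

*(a) If (4) holds and the pilot is consistent (Condition 3), then*

$$\sqrt n(\widehat\mu-\mu_0)=\sqrt n\,\mathbb P_n\phi_0+o_p(1).$$

*Moreover, $\widehat\sigma^2$ converges in probability to*

$$\sigma_0^2=E\phi_0^2=\operatorname{var}\{\psi_0(X)\}+E\{\operatorname{var}(Y\mid X)/\pi_0(X)\}.$$

*(b) For any pilot, with or without (4), and for all $n\ge5$ and $z\geq1$,*

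$$P\big(|\widehat\mu-\mu_0|>z\rho_n\big)\le c_p\,z^{-1/2},$$

*where $c_p$ depends only on $p$.*

**Remark 1** Condition 3 does not restrict the distribution. Given $K$ complete cases, the histogram regression estimator with cubes of side $K^{-1/(2d)}$ is mean-square consistent for every distribution with a square-integrable response ([21], Theorem 4.2). With this pilot, Theorem 2(a) holds for every $\psi_0$. It yields asymptotically valid Wald intervals when $\sigma_0^2>0$. The quantity $\sigma_0^2$ is the information bound under (3), because the gradient $\phi_0$ lies in the closed span of the scores for the laws of $X$ and of $Y$ given $X$. Model (3) leaves both laws unrestricted.

**Remark 2** Suppose that $Y$ is bounded but its bounds are unknown. In Section 2.2, clip the responses and the pilot to the range of the responses observed in fold 1. Rescale this range to $[0,1]$, run Steps 1–3, and transform $\widehat\psi$ back. Theorem 2(a) remains true, as shown in the Appendix.

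**Remark 3** The function $1-\pi_0$ also has the form (3). For bounded potential outcomes and unconfounded treatment, applying the method to both arms therefore gives an efficient estimator of the average treatment effect whenever $E[1/\{\pi_0(X)(1-\pi_0(X))\}]<\infty$.

The next theorem shows that neither (4) nor the rate $\rho_n$ can be improved. It applies to all estimators, regular or not.

**Theorem 3** *Fix the law of $X$ and a score with $\pi_0(X)>0$ almost surely. Let $\bar\mu_n$ be any sequence of estimators, which may use both.*

*(a) For each $n$, there is a conditional law of a binary $Y$ under which $P(|\bar\mu_n-\mu_0|\ge\rho_n/16)\ge3/8$.*

*(b) If (4) fails, there is a conditional law of a binary $Y$, not depending on $n$, under which $\sqrt n(\bar\mu_n-\mu_0)$ is not bounded in probability.*

**Corollary 1** *Fix the law of $(X,\Delta)$, satisfying Condition 1, and use the histogram pilot. The following statements are equivalent:*

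*(P1) $E\{1/\pi_0(X)\}<\infty$;*

*(P2) some estimator is root-$n$ consistent for every conditional law of $Y$ on $[0,1]$;*

*(P3) $\widehat\mu$ is efficient for every conditional law of $Y$ on $[0,1]$.*

We finally return to the estimator of Qin et al. [3], which uses the whole sample at every step. Let $\check\pi$ maximize

$$\ell(\pi)=\sum_{i=1}^n\big[\Delta_i\log\pi(X_i)+(1-\Delta_i)\log\{1-\pi(X_i)\}\big]$$

over $\pi=\theta(h^T\beta)$, where $\theta$ is nondecreasing with values in $[0,1]$ and $\beta$ ranges over a set containing $\beta_0$. Let $\check\psi$ minimize $\sum_i\Delta_i\omega(X_i)\{Y_i-\psi(X_i)\}^2$ over a class $\Psi$, for a given weight function $\omega$. Let $\check\mu$ be (1) evaluated at $(\check\pi,\check\psi)$. Condition 4 in the Appendix collects the regression assumptions of [3], with entropy exponent $\alpha$.

**Theorem 4** *(a) Assume Conditions 1 and 4, and let $Y$ be bounded. If $E\pi_0^{-\kappa}(X)<\infty$ for some $\kappa\ge8$ and $\alpha<2-2/\kappa$, then $\check\mu$ satisfies (2).*

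*(b) Let $\kappa\ge1$ and $2-2/\kappa<\alpha<2$. There are a distribution and a class $\Psi$ satisfying Conditions 1, 2 and 4, with $E\pi_0^{-\kappa}(X)<\infty$, for which $\sqrt n(\check\mu-\mu_0)$ is not bounded in probability.*

**Remark 4** Under strict positivity, $\kappa$ can be arbitrarily large. Part (a) therefore contains Theorem 3 of [3], without its conditions on the fitted score and the index distribution. Part (b) shows that no single moment condition on $1/\pi_0$ covers all $\alpha<2$ for that estimator. A change of estimator is thus needed to reach (4).

## 4. Examples

In each example the response is bounded and strict positivity fails.

**Example 1.** Let the link be logistic or complementary log-log, and let the index be nondegenerate normal. Then $1/\pi_0(X)$ has moments of all orders. Hence $\widehat\mu$ is efficient for every regression function, and $\check\mu$ is efficient under Condition 4 for every $\alpha<2$.

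**Example 2.** Let the link be probit and the index be $N(0,\tau^2)$, $\tau>0$. At index value $-t$, the inverse score has order $te^{t^2/2}$ as $t\to\infty$. So (4) holds exactly when $\tau<1$. Throughout this range, $\widehat\mu$ is efficient without knowledge of the link. For $\tau\ge1$, no estimator is root-$n$ consistent for all regression functions.

**Example 3.** Suppose that (3) holds and $P\{\pi_0(X)\le t\}$ has exact order $t^\gamma$ near zero. Then $\rho_n$ has order $n^{-1/2}$ for $\gamma>1$, $(\log n/n)^{1/2}$ for $\gamma=1$, and $n^{-\gamma/(1+\gamma)}$ for $0<\gamma<1$. The estimator $\widehat\mu$ attains each rate without knowledge of $\gamma$.

## 5. Concluding remarks

For a bounded response under model (3), integrability of the inverse propensity score is exactly what efficient estimation requires when the regression is unrestricted. The proofs of Theorems 1 and 2 use (3) only through the fact that the level sets of $\pi_0$ belong to a known Vapnik–Chervonenkis (VC) class.

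Our guarantees require the propensity model to be correct, so they complement those of [8], which rely on a regression model. The expansion in Theorem 2(a) holds at each fixed distribution, whereas the bound in Theorem 2(b) is uniform. The search over half-spaces is expensive unless $p$ is small, and we have not studied finite-sample performance numerically. Unbounded responses, and the exact threshold for $\check\mu$ when $\kappa<8$, are not treated.

## Appendix: Proofs of Theorems

### Technical Conditions

Throughout, the observations are independent and identically distributed, and $Y$ is independent of $\Delta$ given $X$.

**Condition 1:** Model (3) holds with $h$ measurable and $\theta_0:\mathbb R\to[0,1]$ nondecreasing, and $\pi_0(X)>0$ almost surely.

**Condition 2:** $0\le Y\le1$.

**Condition 3:** $\mathbb Q(\widetilde\psi-\psi_0)^2=o_p(1)$.

The last condition is used only in Theorem 4.

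**Condition 4:** The class $\Psi$ is uniformly bounded and contains $\psi_0$. The logarithm of its $\epsilon$-bracketing number in $L_2(\mathbb P)$ is at most $A\epsilon^{-\alpha}$ for all $\epsilon>0$, where $A<\infty$ and $0<\alpha<2$. The fixed function $\omega$ is bounded away from zero and infinity.

### Preliminaries

We write $\lesssim$ for an inequality up to a constant depending only on $p$. In the proof of Theorem 4, the constant may also depend on the distribution, $\Psi$ and $\omega$. The empirical measure of one fold is $\mathbb P_m$, and $A\ominus B$ is the symmetric difference. For $t\geq 1$, put

$$N(t)=1+mV(t)/t^2.$$

The function $N$ is decreasing, and $N(u)\le(T/u)^2N(T)$ for $1\le u\le T$.

The class $\mathcal C$ has VC dimension at most $p+1$, so it cuts out at most $(k+1)^{p+1}$ subsets of $k$ points. On a finite set, every open or closed half-space in $h(x)$ agrees with a member of $\mathcal C$. For a class of VC dimension $v$ and any probability measure $\nu$, the logarithm of the $\epsilon$-covering number in $L_2(\nu)$ is at most $c_v\log(e+1/\epsilon)$ ([22], Theorem 2.6.4).

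The first lemma uses the offset symmetrization of Liang, Rakhlin and Sridharan [23]. What matters below is that its logarithm involves $m\mathbb P\xi^2/t^2$ in place of $m$.

**Lemma 1** *Let $\mathcal A$ be a countable class whose VC dimension is bounded in terms of $p$. Let $B$ be a fixed set, and let $\xi$ be a fixed function of one observation with $|\xi|\le t$. There is a random variable $U\ge0$ such that*

$$m|(\mathbb P_m-\mathbb P)\xi1_D|\le U+\frac mt\,\mathbb P\xi^21_D\qquad\text{for all }D=A\ominus B,\ A\in\mathcal A,$$

*and $EU\lesssim t\log(e+m\mathbb P\xi^2/t^2)$.*

*Proof.* By scaling, take $t=1$. Add $\emptyset$ to the sets $D$, so that the suprema below are nonnegative. It suffices to treat one sign, since $\xi$ can be replaced by $-\xi$. With $\zeta=\xi+\xi^2/2$,

$$m(\mathbb P_m-\mathbb P)\xi1_D-m\mathbb P\xi^21_D=m(\mathbb P_m-\mathbb P)\zeta1_D-\frac m2(\mathbb P_m+\mathbb P)\xi^21_D.$$

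Introduce an independent copy of the sample and a vector $\varepsilon$ of independent random signs. Since $\xi^2\ge4\zeta^2/9$, symmetrization bounds the expected supremum by

$$2E\sup_{v\in\mathcal V}\big\{\langle\varepsilon,v\rangle-\tfrac29|v|^2\big\},\qquad\mathcal V=\{(\zeta_i1_D(X_i))_{i\le m}:D\}.$$

Condition on the data, and put $L^2=\sum_i\zeta_i^2$. The covering bound, with $\nu$ proportional to $\zeta_i^2$, shows that $\mathcal V$ has Euclidean $\epsilon$-entropy $\lesssim\log(e+L/\epsilon)$. Take a $1$-net, and let $v'$ be the net point nearest to $v$. As $|v|^2\ge|v'|^2/2-1$,

$$\langle\varepsilon,v\rangle-\tfrac29|v|^2\le\big\{\langle\varepsilon,v'\rangle-\tfrac19|v'|^2\big\}+\tfrac29+\langle\varepsilon,v-v'\rangle.$$

For each $v'$ we have $E\exp[\frac29\{\langle\varepsilon,v'\rangle-|v'|^2/9\}]\le1$. The expected maximum of the first term is thus $\lesssim\log(e+L)$. Dudley's entropy integral bounds the expected supremum of the last term by a constant times $\int_0^1\{\log(e+L/\epsilon)\}^{1/2}d\epsilon\lesssim\log(e+L)$. Finally, apply Jensen's inequality and $EL^2\le\frac94m\mathbb P\xi^2$. ∎

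For $t\ge1$, define $\xi_t=1-\Delta(t\wedge2w_0)$. Direct calculation gives

$$|\xi_t|\le t,\qquad E(\xi_t\mid X)=1-(t\pi_0\wedge2),\qquad E(\xi_t^2\mid X)\le3(t\wedge2w_0).\tag{5}$$

In particular, $\mathbb P\xi_t^2\le6V(t)$. For fold 1, dropping the superscript, let

$$G_t=\max_{C\in\mathcal C}Z_t(C),\qquad\widehat M=1\vee\max_{C\in\mathcal C}\frac{m\mathbb P_m1_C}{1+m\mathbb P_m\Delta1_C}.$$

For $s\ge\widehat M$ we have $\widehat C_s=\emptyset$. Hence $\widehat w\le\widehat M$.

**Lemma 2** *For $t\ge1$, we have $\widehat M\le t\vee G_t$ and*

$$EG_t\lesssim t\log\{eN(t)\}+m\mathbb P(w_0>t/2).$$

*Proof.* The first claim follows from $m\mathbb P_m1_C\le G_t+tm\mathbb P_m\Delta1_C$. For the second, apply Lemma 1 to $\xi_t$ with parameter $3t$. By (5),

$$Z_t(C)\le m\mathbb P_m\xi_t1_C\le U+m\mathbb P[\{2-(t\pi_0\wedge2)\}1_C]\le U+2m\mathbb P(w_0>t/2).\qquad∎$$

### Proof of Theorem 1

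Define $R(s)=\mathbb Q(|w_0-s|1_{B_s\ominus C_s})=\mathbb P(|1-s\pi_0|1_{B_s\ominus C_s})$.

**Lemma 3** *Under Condition 1, for every $u\ge1$,*

$$E\int_u^{2u}mR(s)\,ds\lesssim u^2N(u)^{2/5}.$$

*Proof.* We first study one fold. Fix $s\in[u,2u]$, and put

$$D_s=\widehat C_s\ominus C_s,\qquad d_s=|1-s\pi_0|\wedge1,\qquad J_s=m\mathbb P_m\{\Delta(s-2w_0)_+1_{\widehat C_s}\}.$$

Let $\xi=\xi_s(1-2\cdot1_{C_s})$. By construction, $Z_s(\widehat C_s)\ge Z_s(C_s)-s$. Also $1-s\Delta=\xi_s-\Delta(s-2w_0)_+$, and the last term vanishes on $C_s$. Therefore $m\mathbb P_m\xi1_{D_s}-J_s\ge-s$. By (5), $E(\xi\mid X)=-d_s$, so

$$m\mathbb Pd_s1_{D_s}+J_s\le s+m|(\mathbb P_m-\mathbb P)\xi1_{D_s}|.$$

Let $\eta=N(u)^{-1/3}/2$, and apply Lemma 1 with $B=C_s$ and $t=6s/\eta$. The last term is at most

$$U+\frac{m\eta}2\mathbb P(D_s)\le U+\frac m2\mathbb Pd_s1_{D_s}+\frac{m\eta}2\mathbb P(d_s<\eta),$$

where $EU\lesssim(u/\eta)\log\{eN(u)\}$.

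If $d_s<\eta$, then $|s-w_0|<\eta w_0$ and $w_0<4u$. Hence

$$\int_u^{2u}\mathbb P(d_s<\eta)\,ds\le2\eta\,\mathbb P(w_01_{\{w_0<4u\}})\le8\eta V(u).$$

Integrating over $s$ now gives

$$E\int_u^{2u}(m\mathbb Pd_s1_{D_s}+J_s)\,ds\lesssim\frac{u^2}\eta\log\{eN(u)\}+m\eta^2V(u)\lesssim u^2N(u)^{2/5}.\tag{6}$$

We next pass to the intersection. On $\{s\pi_0\le4\}$ we have $|1-s\pi_0|\le3d_s$. Moreover, $B_s\ominus C_s\subset D_s^{(1)}\cup D_s^{(2)}$. So (6) controls this part of $R(s)$.

The region $\{s\pi_0>4\}$ lies outside $C_s$. Define the deterministic function

$$q(x)=P(x\in\widehat C_s)\,1_{\{s\pi_0(x)>4\}}.$$

By independence of the two folds, this region contributes at most $s\mathbb Qq^2$ to $ER(s)$. On it, $s-2w_0>s/2$. Lemma 1 with $\xi=\Delta q$, $B=\emptyset$ and $t=2$ therefore gives

$$m\mathbb Qq1_{\widehat C_s}\le2J_s/s+U+\frac m2\mathbb Qq1_{\widehat C_s},\qquad EU\lesssim\log(e+m\mathbb Qq^2).$$

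Take expectations and use $E\,\mathbb Qq1_{\widehat C_s}=\mathbb Qq^2$. We obtain $m\mathbb Qq^2\lesssim EJ_s/s+\log(e+m\mathbb Qq^2)$. The logarithm can be absorbed into the left side at the cost of a constant. Thus $ms\mathbb Qq^2\lesssim s+EJ_s$, and (6) completes the proof. ∎

We now prove the theorem. For fixed $x$, the function $s\mapsto|1-\sqrt{w_0(x)/s}|$ increases as $s$ moves away from $w_0(x)$ in either direction. The set $\{s\geq1:x\in B_s\ominus C_s\}$ has measure at least $|\widehat w(x)-w_0(x)|$ on the side of $w_0(x)$ containing $\widehat w(x)$. Consequently,

$$\big(\sqrt{\widehat w}-\sqrt{w_0}\big)^2=\int_{w_0}^{\widehat w}\big(1-\sqrt{w_0/s}\big)ds\le\int_1^\infty\big|1-\sqrt{w_0/s}\big|\,1_{B_s\ominus C_s}\,ds.$$

Fix $T\ge1$. On $\{\widehat M\le T\}$, the integral over $s>T$ is at most $w_01_{\{w_0>T\}}$. For $s\le T$, use $|1-\sqrt{w_0/s}|\le|s-w_0|/s$. On this event, then,

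$$H^2\le\int_1^T\frac{R(s)}s\,ds+\mathbb P(w_0>T).$$

Sum Lemma 3 over $u=2^j\le T$, using $N(u)\le(T/u)^2N(T)$ and $\sum_uu(T/u)^{4/5}\lesssim T$. This yields

$$E\big(H^21_{\{\widehat M\le T\}}\big)\lesssim\delta(T):=\frac TmN(T)^{2/5}+\mathbb P(w_0>T).\tag{7}$$

On the same event, $|\widehat w-w_0\wedge T|\le2\sqrt T\,|\sqrt{\widehat w}-\sqrt{w_0}|$. Hence

$$\mathbb Q(\widehat w-w_0\wedge T)^2\le4TH^2,\qquad\mathbb Q\widehat w^2\le2V(T)+8TH^2.\tag{8}$$

For $T\ge s_n$ we have $V(T)\le T^2/n$, and so $N(T)\le2$. We also have $\mathbb P(w_0>T/2)\le2V(T)/T$. These bounds and Lemma 2 with $t=s_n$ give

$$E\widehat M\lesssim s_n,\qquad\delta(T)\lesssim T/n\quad(T\ge s_n).\tag{9}$$

Together with (7), this proves $H^2=O_p(\rho_n)$.

Now assume (4), so that $t\,\mathbb P(w_0>t)\to0$. Lemma 2 with $t=\epsilon\sqrt m$ gives

$$\limsup_{m\to\infty}E\widehat M/\sqrt m\lesssim\epsilon\log\{e(1+\mathbb Pw_0/\epsilon^2)\}.$$

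Likewise, $\limsup_m\sqrt m\,\delta(\epsilon\sqrt m)\le\epsilon(1+\mathbb Pw_0/\epsilon^2)^{2/5}$. Both bounds vanish as $\epsilon\downarrow0$, so

$$\widehat M=o_p(\sqrt m),\qquad\lim_{\epsilon\downarrow0}\limsup_{m\to\infty}\sqrt m\,\delta(\epsilon\sqrt m)=0.\tag{10}$$

With (7), this proves the claims about $\sup_x\widehat w(x)$ and $H^2$. Finally, (8) with $T=\sqrt m$ gives, with probability tending to one,

$$\mathbb Q(\widehat w-w_0)^2\le8\sqrt m\,H^2+2\mathbb P(w_01_{\{w_0>\sqrt m\}})=o_p(1).\qquad∎$$

### Proof of Theorem 2

Write $r=\psi_0-\widehat\psi$ and $b=\mathbb Q\{(\widehat w-w_0)r\}$. Let $E'$ denote expectation given folds 1 and 2.

**Lemma 4** *Under Conditions 1 and 2,*

$$E'\mathbb Qr^2\le\mathbb Q(\widetilde\psi-\psi_0)^2+O\{m^{-2/3}\log(em)\}.\tag{11}$$

*For every $T\ge1$, on the event $\{\widehat M\le T\}$,*

$$E'|b|\lesssim\frac TmN(T)^{2/5}+H^2.\tag{12}$$

*Proof.* Fix a stratum, drop the subscript $u$, and put $k=m\mathbb Q(S)$. Strata with $k=0$ contribute nothing, so assume $k>0$. We proceed in three steps.

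*The sequential fit.* Let $E''$ denote expectation given folds 1–3. The potential $\Phi_i=|\mathcal G|^{-1}\sum_gW_i(g)$ is positive and starts at one. Given the past, its next increment has mean $\lambda\mathbb Q\{a_i(\psi_0-f_i)\}$.

Since $\psi_0\in[0,1]$, the projection satisfies $(\widetilde\psi+a_i-f_i)(\psi_0-f_i)\le0$. Thus

$$a_i(\psi_0-f_i)\le(f_i-\widetilde\psi)(\psi_0-f_i)\le\tfrac12\{(\psi_0-\widetilde\psi)^2-(\psi_0-f_i)^2\}.$$

The function $a_i$ vanishes outside $S$. Summing over $i$ and using convexity, we get

$$E''\Phi_{m+1}+\frac{\lambda m}2E''\mathbb Q1_Sr^2\le1+\frac{\lambda m}2\mathbb Q1_S(\psi_0-\widetilde\psi)^2\le1+k.\tag{13}$$

Divide the first inequality by $\lambda m/2$ and sum over the strata. There are at most $1+\log_2m$ of them, and $\lambda^{-1}\lesssim m^{1/3}$. This proves (11).

For $g\in\mathcal G$, put $y_i=\Delta_ig(X_i)\{Y_i-f_i(X_i)\}$. We have $-g\in\mathcal G$ and $W_{m+1}(\pm g)\le|\mathcal G|\Phi_{m+1}$. As $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

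$$\Big|\sum_iy_i\Big|\le\lambda\sum_iy_i^2+\lambda^{-1}\log(|\mathcal G|\Phi_{m+1}).$$

The conditional means of the $y_i$, given the past, sum to $m\mathbb Q(gr)$. The remaining martingale has expected absolute value at most $(m\mathbb Q|g|)^{1/2}\le\lambda m\mathbb Q|g|+\lambda^{-1}$. Jensen's inequality and (13) now give

$$E''|m\mathbb Q(gr)|\le2\lambda m\mathbb Q|g|+\lambda^{-1}\log\{e|\mathcal G|(1+k)\}.\tag{14}$$

*Approximation of the level sets.* For $s\geq0$, let $g_s=1_S(1_{\{\widehat w>s\}}-1_{C_s})$. Each of the two sets agrees with a member of $\mathcal N$ on the $K$ points used in Step 1. These representatives define a function $g_s'\in\mathcal G$, which is fixed given folds 1–3.

The class $\mathcal D$ is the union of $\mathcal C$ and a nested family. So its VC dimension is bounded in terms of $p$, and $\log|\mathcal G|\lesssim\log(2+K)$. Apply Lemma 1 on fold 3 with $\xi=\Delta1_S$ and $t=2$, taking $B$ to be each of the two sets in turn. The empirical term vanishes at the representative, and therefore

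$$E'm\mathbb Q|g_s-g_s'|\lesssim\log(e+k).$$

Given folds 1 and 2, $K$ is binomial with mean $k$, so $E'(1+K)^{-1}\le1/k$. By Jensen's inequality,

$$E'\lambda\le k^{-1/3},\qquad E'\big[\lambda^{-1}\log\{e|\mathcal G|(1+k)\}\big]\lesssim(1+k)^{2/5}.$$

Apply (14) to $g_s'$. Using $|r|\le1$, $\lambda\le1$ and $\mathbb Q|g_s'|\le\mathbb Q|g_s|+\mathbb Q|g_s-g_s'|$, we find

$$E'|m\mathbb Q(g_sr)|\lesssim(1+k)^{2/5}+k^{-1/3}m\mathbb Q|g_s|.\tag{15}$$

*Summation over levels and strata.* On $S=S_u$,

$$\widehat w-w_0=\int_0^{4u}g_s\,ds-(w_0-4u)_+.$$

If $w_0>4u$ on $S_u$, then $w_0>2\widehat w$, and so $w_0\le12(\sqrt{w_0}-\sqrt{\widehat w})^2$. The terms $(w_0-4u)_+$ therefore contribute at most $12H^2$ to $|b|$ in total. By the Cauchy–Schwarz inequality,

$$\int_0^{4u}\mathbb Q|g_s|\,ds=\mathbb Q\big(1_S|\widehat w-w_0\wedge4u|\big)\le4(uk/m)^{1/2}H.$$

Integrating (15) and restoring the subscript, we obtain on $\{\widehat M\le T\}$

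$$mE'|b|\lesssim mH^2+\sum_{u=2^j\le T}\big\{u(1+k_u)^{2/5}+(um)^{1/2}k_u^{1/6}H\big\}.$$

Put $v=m\mathbb Q\widehat w^2/T^2$. Markov's inequality gives $k_u\le v(T/u)^2$. The two sums are then geometric, with terms proportional to $u^{1/5}$ and $u^{1/6}$. Hence

$$mE'|b|\lesssim mH^2+T(1+v)^{2/5}+(Tm)^{1/2}v^{1/6}H\lesssim mH^2+T(1+v)^{2/5}.$$

By (8), $1+v\le2N(T)+8mH^2/T$. Since $N(T)\geq1$, it follows that $(1+v)^{2/5}\lesssim N(T)^{2/5}+mH^2/T$. This proves (12). ∎

Combining (7) and (12) gives

$$E\big(|b|1_{\{\widehat M\le T\}}\big)\lesssim\delta(T).\tag{16}$$

Let $\widehat\phi=\widehat\psi-\mu_0+\Delta\widehat w(Y-\widehat\psi)$. Then $\mathbb P\widehat\phi=b$, and the error of the estimate from fold 5 is $\mathbb P_m\widehat\phi$.

*Part (a).* By (10) and (16), $b=o_p(m^{-1/2})$. By (11) and Condition 3, $\mathbb Qr^2=o_p(1)$. For bounded $f$ and any $L>0$,

$$\mathbb P(w_0f^2)\le L^2\mathbb Qf^2+\|f\|_\infty^2\,\mathbb P(w_01_{\{w_0>L\}}).\tag{17}$$

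Hence (4) implies $\mathbb P(w_0r^2)=o_p(1)$. Now

$$\widehat\phi-\phi_0=\Delta(\widehat w-w_0)(Y-\widehat\psi)+(\Delta w_0-1)r,\tag{18}$$

so Theorem 1 gives

$$\mathbb P(\widehat\phi-\phi_0)^2\le2\mathbb Q(\widehat w-w_0)^2+2\mathbb P(w_0r^2)=o_p(1).$$

Chebyshev's inequality, conditional on folds 1–4, yields $\mathbb P_m\widehat\phi=\mathbb P_m\phi_0+b+o_p(m^{-1/2})$. Averaging over the five rotations proves the expansion, since the discarded observations are negligible.

The conditional Markov inequality also gives $\mathbb P_m(\widehat\phi-\phi_0)^2=o_p(1)$. With the law of large numbers, this proves the consistency of $\widehat\sigma^2$.

*Part (b).* Take $T=\sqrt z\,s_n$. Given folds 1–4, the variance of $\mathbb P_m\widehat\phi$ is at most $2(1+\mathbb Q\widehat w^2)/m$. By (7)–(9) and $1\le V(T)\le T^2/n$, its expectation over $\{\widehat M\le T\}$ is $\lesssim T^2/n^2$. With (16), this gives

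$$E\big(|\mathbb P_m\widehat\phi|\,1_{\{\widehat M\le T\}}\big)\lesssim T/n=\sqrt z\,\rho_n.$$

By (9), $P(\widehat M>T)\lesssim z^{-1/2}$. Markov's inequality and a union bound over the rotations complete the proof. ∎

*Justification of Remark 2.* Let $\psi_0^c$ be the regression function of the clipped response, given fold 1. By exchangeability, a new observation has $\Delta=1$ and a response outside the observed range with probability at most $2/(m+1)$. Thus $\mathbb Q(\psi_0^c-\psi_0)^2=O_p(1/m)$, and the clipped pilot is consistent for $\psi_0^c$.

Lemma 4 applies with $\psi_0^c$ in place of $\psi_0$, up to a bounded scale factor. (If the range is a single point, take $\widehat\psi$ equal to it.) The additional bias is at most

$$\{\mathbb Q(\widehat w-w_0)^2\,\mathbb Q(\psi_0^c-\psi_0)^2\}^{1/2}=o_p(m^{-1/2}).$$

The rest of the proof of part (a) is unchanged. ∎

### Proof of Theorem 3

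We combine Le Cam's two-point method with the Baire category theorem. Let $\mathcal X$ be the complete metric space of measurable functions with values in $[1/4,3/4]$, under the supremum distance. Let $P_\psi$ be the law of the data when $Y$ given $X$ is Bernoulli with mean $\psi(X)$, and put $\mu_\psi=\mathbb P\psi$.

For $\psi\in\mathcal X$ and $0<c\le1/8$, set $\psi'=\psi+c(w_0\wedge s_n)/s_n$. Then $\mu_{\psi'}-\mu_\psi=cV(s_n)/s_n=c\rho_n$. The Kullback–Leibler divergence of $P_{\psi'}$ from $P_\psi$ is at most

$$\tfrac{16}3\,n\mathbb Q(\psi'-\psi)^2\le\tfrac{16}3c^2\,nV(s_n)/s_n^2\le\tfrac1{12}.$$

By Pinsker's inequality, the total variation distance is below $1/4$. Under at least one of the two laws, therefore, $\bar\mu_n$ errs by $c\rho_n/2$ or more with probability at least $3/8$. Taking $\psi=1/2$ and $c=1/8$ proves (a).

For (b), suppose that $\sqrt n(\bar\mu_n-\mu_\psi)$ is bounded in probability for every $\psi\in\mathcal X$. Then $\mathcal X$ is the union over integers $L$ of

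$$F_L=\{\psi:P_\psi(\sqrt n|\bar\mu_n-\mu_\psi|>L)\le1/4\text{ for all }n\}.$$

Uniform convergence of $\psi$ implies convergence of $\mu_\psi$ and, for each $n$, convergence of $P_\psi$ in total variation. Each probability in the display is thus lower semicontinuous in $\psi$, and $F_L$ is closed.

By Baire's theorem, some $F_L$ contains a ball, with centre $\psi^*$ say. For small fixed $c$, both $\psi=\psi^*\wedge(3/4-c)$ and the corresponding $\psi'$ lie in this ball for every $n$. When (4) fails, $c\sqrt n\rho_n/2>L$ for large $n$. This contradicts the two-point bound. ∎

### Proof of Corollary 1

Theorem 2(a) and Remark 1 show that (P1) implies (P3). By the central limit theorem, (P3) implies (P2). Theorem 3(b) shows that (P2) implies (P1). ∎

### Proof of Theorem 4

*Part (a).* Put $\check w=1/\check\pi$, $\bar w=\check w\vee w_0$ and $r=\psi_0-\check\psi$. We write $L_n$ for a power of $\log n$, which may change between occurrences.

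At the sample points, $\check\pi$ is the isotonic regression of $\Delta$ on the fitted index ([24]). Consequently, the average of $\Delta_i$ over each nonempty block $\{i:\check\pi(X_i)=c\}$ equals $c$. Also, the sublevel sets of $\check\pi$ are half-spaces. We first establish three bounds.

The first is

$$\mathbb P_n\big(\sqrt{\check\pi}-\sqrt{\pi_0}\big)^2=O_p(n^{-2/3}\log n).\tag{19}$$

Let $K=\lceil n^{1/3}\rceil$ and $\eta=\arcsin(1)/K$. Write a probability as $q=\sin^2a$ with $0\le a\le K\eta$. Round $a$ to the nearest $\bar a\in\{\eta,\ldots,(K-1)\eta\}$, breaking ties downward, and put $\bar q=\sin^2\bar a$. This rounding is monotone, and $|\sqrt q-\sqrt{\bar q}|\le\eta$. The Kullback–Leibler divergence between the Bernoulli laws with means $q$ and $\bar q$ is at most

$$\frac{(q-\bar q)^2}{\bar q(1-\bar q)}=\frac{4\sin^2(a-\bar a)\sin^2(a+\bar a)}{\sin^2(2\bar a)}\lesssim K^{-2}.$$

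Let $\bar\pi$ be the rounded version of $\check\pi$. By the block-average property, $\ell(\check\pi)-\ell(\bar\pi)$ is a sum of $n$ such divergences. Hence $\ell(\pi_0)-\ell(\bar\pi)\lesssim n/K^2$.

Given the covariates, the vector $(\bar\pi(X_i))_i$ is determined by at most $K$ sublevel sets. It therefore lies in a fixed family of at most $(n+1)^{(p+1)K}$ vectors. For each fixed vector $(q_i)$, the Hellinger affinity bound gives

$$E\big[e^{\{\ell(q)-\ell(\pi_0)\}/2}\mid X_1,\ldots,X_n\big]\le\exp\Big[-\tfrac12\sum_i\big\{\sqrt{q_i}-\sqrt{\pi_0(X_i)}\big\}^2\Big].$$

By Markov's inequality and a union bound, with probability at least $1-1/n$,

$$n\mathbb P_n\big(\sqrt{\bar\pi}-\sqrt{\pi_0}\big)^2\lesssim n/K^2+K\log n.$$

This proves (19).

The second bound is

$$\mathbb P_n\Delta\bar w^9=O_p(L_n).\tag{20}$$

Use Lemma 2 for the whole sample, with $m=n$. The block-average property gives $\mathbb P_n1_{\{\check w\ge s\}}\ge s\,\mathbb P_n\Delta1_{\{\check w\ge s\}}$. Taking $s=\check w(X_i)$ shows that $\check w(X_i)\le2\widehat M$ whenever $\Delta_i=1$. The same inequality gives $n\mathbb P_n\Delta1_{\{\check w\ge s\}}\le2G_{s/2}/s$ for $s\ge2$. Thus

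$$E\,\mathbb P_n\Delta1_{\{\check w\ge s\}}\lesssim n^{-1}\log n+s^{-1}\mathbb P(w_0>s/4).$$

Since $\mathbb Pw_0^8<\infty$, Lemma 2 with $t=n^{1/9}$ gives $\widehat M=O_p(n^{1/9}\log n)$. Multiply the last display by $9s^8$ and integrate from $2$ to $n^{1/9}\log^2n$. This gives $\mathbb P_n\Delta\check w^9=O_p(L_n)$. As $E(\Delta w_0^9)=\mathbb Pw_0^8<\infty$, (20) follows.

The third bound, with $\epsilon_n=n^{-1/(2+\alpha)}$, is

$$\mathbb Qr^2+\mathbb P_n\Delta r^2=O_p(\epsilon_n^2).\tag{21}$$

Here we follow [3] and use Lemma 5.13 of van de Geer [25]. For a uniformly bounded class containing zero, with $L_2(\mathbb P)$ bracketing entropy $O(\epsilon^{-\alpha})$ and $0<\alpha<2$, it gives

$$\sup_g\frac{|(\mathbb P_n-\mathbb P)g|}{\epsilon_n^2\vee\{n^{-1/2}(\mathbb Pg^2)^{1/2-\alpha/4}\}}=O_p(1).$$

Apply it to $g_\psi=\Delta\omega\{(Y-\psi)^2-(Y-\psi_0)^2\}$, $\psi\in\Psi$. We have $\mathbb P_ng_{\check\psi}\le0$, $\mathbb Pg_{\check\psi}\gtrsim\mathbb Qr^2$ and $\mathbb Pg_{\check\psi}^2\lesssim\mathbb Qr^2$. It follows that $\mathbb Qr^2=O_p(\epsilon_n^2)$. A second application, to the functions $\Delta(\psi-\psi_0)^2$, completes (21).

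As in (18),

$$\check\mu-\mu_0-\mathbb P_n\phi_0=\mathbb P_n\Delta(\check w-w_0)(Y-\psi_0)+\mathbb P_n\Delta(\check w-w_0)r+\mathbb P_n(\Delta w_0-1)r.$$

We show that each term is $o_p(n^{-1/2})$, using $|\check w-w_0|\le2\bar w^{3/2}|\sqrt{\check\pi}-\sqrt{\pi_0}|$.

Given all $(X_i,\Delta_i)$, the first term has mean zero. By (19) and (20), $n$ times its conditional variance is at most a constant times

$$\mathbb P_n\Delta(\check w-w_0)^2\le4(\mathbb P_n\Delta\bar w^6)^{1/2}\big\{\mathbb P_n(\sqrt{\check\pi}-\sqrt{\pi_0})^2\big\}^{1/2}=o_p(1).$$

By Hölder's inequality and (19)–(21), the second term is bounded in absolute value by

$$2\big\{\mathbb P_n(\sqrt{\check\pi}-\sqrt{\pi_0})^2\big\}^{1/2}(\mathbb P_n\Delta\bar w^9)^{1/6}(\mathbb P_n\Delta|r|^3)^{1/3}=O_p(L_nn^{-1/3}\epsilon_n^{2/3}).$$

This is $o_p(n^{-1/2})$ because $\alpha<2$.

For the third term, the functions $(\Delta w_0-1)(\psi_0-\psi)$ have mean zero. For uniformly bounded $f$, Hölder's inequality gives

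$$\mathbb P\{(\Delta w_0-1)^2f^2\}\le\mathbb P(w_0f^2)\lesssim(\mathbb Pf^2)^{1-1/\kappa}.$$

Their bracketing entropy is therefore $O(\epsilon^{-\alpha\kappa/(\kappa-1)})$, and the exponent is below two. A class with a finite bracketing entropy integral is Donsker ([22], Section 2.5). By (17) and (21), $\mathbb P(w_0r^2)=o_p(1)$. Asymptotic equicontinuity now shows that the third term is $o_p(n^{-1/2})$.

*Part (b).* Choose $0<\gamma<1/\kappa$ and $0<a<\alpha/2$ with $\gamma+a>1$. Let $X$ be uniform on $(0,1)$, with $h(x)=x$ and $\pi_0(x)=x^\gamma$. Then $E\pi_0^{-\kappa}(X)<\infty$. Let $Y$ be Bernoulli with mean $1/2$, independent of $(X,\Delta)$, and take $\omega=1$.

Put $b_k=2^{-k^2}$. Say that a function has *level* $k$ if it equals $1/2$ on $[b_k,1)$ and, on $(0,b_k)$, is the indicator of at most $b_k^{-a}$ points. Let $\Psi$ consist of the constant $1/2$ and the functions of all levels $k\ge1$.

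We check the entropy for $\epsilon<1$. One bracket covers the constant and all levels with $b_k\le\epsilon^2$. There are $O\{\log(e/\epsilon)\}$ other levels, each involving at most $\epsilon^{-2a}$ points. Divide $(0,1)$ into $\lceil\epsilon^{-2-2a}\rceil$ equal cells. On $(0,b_k)$, bracket each function between zero and the indicator of the cells containing its points. These brackets have size at most $\epsilon$. The entropy is thus $\lesssim\epsilon^{-2a}\log(e/\epsilon)\lesssim\epsilon^{-\alpha}$, and Condition 4 holds.

Now take $n=\lfloor b_k^{-(1+\gamma+a)}/2\rfloor$ and let $k\to\infty$. Let $t_j$ count the observed responses with $X_i<b_j$, and let $t_j'$ count those equal to one. Relative to the constant $1/2$, the largest reduction in the residual sum of squares at level $j$ is

$$\Gamma_j=t_j/4-(t_j'-\lfloor b_j^{-a}\rfloor)_+.$$

We have $Et_j=nb_j^{1+\gamma}/(1+\gamma)$. So $Et_k$ has order $b_k^{-a}$ and is at most $b_k^{-a}/2$. With probability tending to one, $t_{k+1}<t_k\le b_k^{-a}$. In that case $\Gamma_k=t_k/4>0$, and $\Gamma_j<\Gamma_k$ for all $j>k$.

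For $j<k$, we have $\Gamma_j\le t_j/4-t_j'+b_k^{-a}$. The variable $t_j/4-t_j'$ has mean $-Et_j/4$ and variance at most $Et_j$. Moreover, $Et_j\ge Et_{k-1}\gtrsim4^kb_k^{-a}$. By Chebyshev's inequality and a union bound, $\Gamma_j<0$ for all $j<k$ with probability tending to one.

On these events, every least squares solution has level $k$ and interpolates the observed responses in $(0,b_k)$. Therefore

$$\check\mu-\mu_0\le-\tfrac12\mathbb P_n1_{\{X<b_k\}}+\frac{b_k^{-a}}n+\mathbb P_n\big\{\Delta\check w\,(Y-\tfrac12)1_{\{X\ge b_k\}}\big\}.$$

The first term is $-b_k\{1/2+o_p(1)\}$, and the second is $o(b_k)$. Given all $(X_i,\Delta_i)$, the third is symmetric about zero. Hence

$$\liminf_{k\to\infty}P(\check\mu-\mu_0\le-b_k/4)\ge1/2.$$

Since $\gamma+a>1$, we have $\sqrt n\,b_k\to\infty$, which proves the claim. ∎
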